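# Beyond Sampling: Instance-Wise Communication Bounds for Frequency Estimation in Distributed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed frequency estimation, $n$ nodes hold multisets of known total size $N$, and a coordinator must estimate the frequency of any given item within $\varepsilon N$ with constant probability. Huang, Yi, Liu and Chen gave an algorithm that is instance-optimal among sampling functions. They noted that this cannot extend to all algorithms, since a competitor may guess the input. We show that the restriction to sampling can be dropped, up to additive terms, once the competitor is denied the names of the items. Using shared randomness, we give a three-round algorithm that sends $O(OPT(I)+1/\varepsilon+n\log^2N)$ expected bits on every input $I$ over a universe of size at least $4/\varepsilon$. Here $OPT(I)$ is the worst-case cost of the best algorithm, with any number of rounds, for the inputs obtained from $I$ by renaming the items separately at each node. We also give a one-round algorithm that improves the previous bit bound, by a factor of order $n$ on some inputs. For large enough universes, it is optimal within a constant factor and $O(n)$ additional bits among all unbiased one-round algorithms with the same variance guarantee, when costs are averaged over permutations of the items and nodes.**

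## I. Introduction

A data set is spread over $n$ nodes, and each node knows how often each item occurs in its own part. A coordinator wants to know roughly how often each item occurs in the whole. This task arises whenever logs, traffic counts or sensor readings are gathered from many machines, and its bottleneck is communication. The worst-case cost is known, but many inputs are much cheaper than the worst one. This paper asks how many bits each particular input needs.

### A. Problem definition

An input $I$ gives a nonnegative integer count $x_{i,j}$ for each item $i\in[u]$ and node $j\in[n]$. Write
$$y_i=\sum_jx_{i,j},\qquad N_j=\sum_ix_{i,j},\qquad N=\sum_jN_j,\qquad \Delta=\varepsilon N.$$
We assume $n\ge2$, $0<\varepsilon\le1/2$ and $N\ge\max\{n,1/\varepsilon\}$. All parties know $n,u,N,\varepsilon$ and share random coins for free.

Nodes exchange self-delimiting messages with the coordinator, in an order determined by the coins and the earlier messages. The *cost* is the expected number of bits sent in both directions. In a *one-round* algorithm, each node sends one message and receives none. Our lower bound for many rounds also allows a *blackboard*, on which a message is seen by everyone and paid for once.

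The coordinator outputs estimates $Y_i$. An algorithm is *valid* if $\Pr[|Y_i-y_i|\le\Delta]\ge2/3$ for every input and every $i$. It is *strongly valid* if $\mathbf E[Y_i]=y_i$ and $\mathrm{Var}[Y_i]\le\Delta^2/3$ always hold. Strong validity implies validity by Chebyshev's inequality.

### B. Preliminaries and previous results

In the framework of Zhao et al. [18], a node sends each pair $(i,x_{i,j})$ with probability $g(x_{i,j})$, for a fixed *sampling function* $g$. Huang, Yi, Liu and Chen [12] proposed
$$g_2(x)=\min\{1,\ x^2n/\Delta^2,\ x/(\varepsilon^2N)\}.$$
Let $opt(I)=\sum_{i,j}g_2(x_{i,j})$. This is at most $W=\min\{\sqrt n/\varepsilon,1/\varepsilon^2\}$. Their main theorem says that every sampling function guaranteeing variance $O(\Delta^2)$ sends $\Omega(opt(I))$ pairs on every input $I$. With Bloom filters they obtained costs of $O(\sqrt n/\varepsilon)$ bits and of
$$O\big(opt(I)\log^2(2W/opt(I))\big)\text{ bits},\tag{1}$$
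apart from a per-node overhead.

Woodruff and Zhang [15] later proved that finding heavy hitters takes $\Omega(W)$ bits in the worst case, even on a blackboard. For individual inputs, we know of no improvement on [12]. Its lower bound counts pairs rather than bits, and it covers only sampling functions. As observed there, some restriction is unavoidable: an algorithm can guess one input, verify the guess, and be very cheap on that input.

### C. Our results

We rule out guessing by hiding only the item names. A *relabeling* of $I$ applies a separate permutation of $[u]$ at each node. It changes the cost of no sampling function. Let $OPT(I)$ be the least worst-case cost over the relabelings of $I$, among all blackboard algorithms that are valid on those inputs. Such an algorithm may know the sorted counts of every node, be biased, use any number of rounds, and fail on all other inputs.

Let $a_{1,j}\ge a_{2,j}\ge\cdots$ be the sorted counts of node $j$, padded with zeros, and let $a_t=(a_{t,1},\dots,a_{t,n})$. Define
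$$\psi(a)=\min_{\omega\ge0,\ \sum_j\omega_j\le1}\ \sum_{j:a_j>0}\ln\Big(1+\frac{a_j^2}{\omega_j\Delta^2}\Big),\qquad \Psi(I)=\sum_t\psi(a_t).$$

Our main result, proved in Section IV, is that $\Psi(I)$ governs the cost of $I$. We give a strongly valid three-round algorithm of cost $O(\Psi(I)+1/\varepsilon+n\log^2N)$. We then prove that $OPT(I)\ge\Omega(\Psi(I))-O(1/\varepsilon)$ whenever $u\ge4/\varepsilon$. For such universes, one algorithm therefore costs
$$O\big(OPT(I)+1/\varepsilon+n\log^2N\big)$$
on every input. It is optimal within a constant factor whenever $OPT(I)\ge1/\varepsilon+n\log^2N$.

Section V treats one round, the setting of [12]. Put
$$w_j=\max\Big\{\frac1n,\frac{N_j}N\Big\},\qquad \Phi(I)=\sum_{i,j}\ln\Big(1+\frac{x_{i,j}^2}{w_j\Delta^2}\Big).$$
We give a strongly valid one-round algorithm of cost $O(n+\Phi(I))$. The quantity $\Phi(I)$ satisfies (1) with $\log$ in place of $\log^2$, and it can be as small as $opt(I)/n$.

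Conversely, permute the items and the nodes of $I$ at random. Every strongly valid one-round algorithm then costs $\Omega(\Phi(I))$ on average, provided $u\ge2m+1/\varepsilon$, where $m$ is the largest number of distinct items at a node. Every valid one-round algorithm costs $\Omega(\Phi(I))-O(1/\varepsilon)$ on average, provided $u\ge4/\varepsilon$.

We often use $\ln(1+Kz)\le K\ln(1+z)$ for $K\ge1$. In particular, scaling $\varepsilon$ by a constant changes $\Phi$ and $\Psi$ by at most a constant factor. All hidden constants are absolute.

## II. Related work

Huang, Yi and Zhang [13] extended randomized frequency estimation to continuous tracking. Huang, Xiong, Zhu and Wei [11] obtained near-optimal worst-case bounds for $\ell_p$ heavy hitters. They let the variance allowed to a node depend on its own data, as we do. Ye and Fan [17] determined the leading term of the worst-case cost of aggregating sparse binary vectors under $\ell_1$ error.

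Instance-dependent bounds are known in other models. Wu et al. [16] adapt the size of a sketch to the global frequency vector in federated estimation. Chen, Kairouz and Özgür [7] give pointwise bounds for learning a distribution from independent samples, using a rough estimate to guide a second round. Measuring instance optimality up to a permutation is due to earlier work as well; see Afshani, Barbay and Chan [1] and Grossman, Komargodski and Naor [9].

Our encoding combines CountSketch [6], unbiased rounding with variable-length codes [2], and hashed membership filters [5]. Giving larger counts a geometrically smaller collision probability is an idea of [12].

Our lower bounds use conditional independence given the transcript together with anti-concentration, as in [15]. Hiding one entry in each block of coordinates follows work on distributed mean estimation [10]. Lemma 4.4 is a weighted form of the gap-majority bound of [15, 4], and the argument for unbiased algorithms is of Cramér–Rao type (compare [3]). What we add is a bound for arbitrary local counts and algorithms that match it.

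## III. Encoding the Local Counts

In this section we build the message format that both algorithms use.

A sorted list of $k$ numbers from $[b]$ can be sent in
$$O\big(1+k\ln(2+b/k)\big)\tag{2}$$
bits: send $k$ in unary, and send each gap $e$ in $O(\log(2+e))$ bits with an Elias code [8]. We call this the *gap code*. The function $k\ln(2+b/k)$ is jointly concave and nondecreasing in both arguments. So if $k$ and $b$ are random, we may replace them in (2) by upper bounds on their means.

To *round* a real number is to move it at random to an adjacent integer, preserving its mean. This adds variance at most $1/4$ and preserves the expected absolute value.

*Lemma 3.1:* Let $\sigma>0$ be known to both parties. Any vector $v\in\mathbb R_{\ge0}^u$ can be sent in $O\big(1+\sum_i\ln(1+v_i^2/\sigma^2)\big)$ expected bits, so that the receiver gets an unbiased estimate of each $v_i$ with variance at most $\sigma^2$.

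*Proof:* Rescale so that $\sigma=2$. Let $A_0=\{i:v_i\le1\}$ and $A_r=\{i:2^{r-1}<v_i\le2^r\}$ for $r\ge1$. Set
$$b_0=1+\Big\lfloor\sum_{i\in A_0}v_i^2\Big\rfloor,\qquad b_r=8^r|A_r|.$$
For each $r$ with $b_r>0$, the shared coins supply independent random functions $f_r:[u]\to[b_r]$ and $\xi_r:[u]\to\{\pm1\}$.

For $A_0$, the sender forms $b_0$ counters by adding $\xi_0(i)v_i$ to counter $f_0(i)$. It rounds the counters, and sends $b_0$ and the counters in signed unary. Before rounding, each counter has second moment at most 1. So this part takes $O(b_0)$ expected bits.

Next it announces in unary the largest $r$ with $A_r\ne\emptyset$. For each $r\ge1$ up to that value, it sends the list of $f_r(i)$, $i\in A_r$, by the gap code. With each one it sends $\xi_r(i)$ times the rounded value of $v_i$. This takes $O(1+\sum_{r\ge1}r|A_r|)$ bits in all. The receiver adds up the values with equal hash to form the counters of table $r$.

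We have $v_i^2=O(\ln(1+v_i^2/4))$ on $A_0$ and $r=O(\ln(1+v_i^2/4))$ on $A_r$, which gives the stated length.

The estimate of $v_i$ is the sum over $r$ of $\xi_r(i)$ times counter $f_r(i)$ of table $r$. The terms are independent, and term $r$ has mean $v_i\mathbf 1[i\in A_r]$. Term 0 has variance at most $1+1/4$. Term $r\ge1$ has variance at most $4^r|A_r|/b_r=2^{-r}$, plus $1/4$ if $i\in A_r$. The total is at most $5/2\le\sigma^2$. ■

## IV. A Three-Round Algorithm and Its Optimality

In this section we first attain the cost $\Psi(I)$, and then show that no algorithm does much better on all relabelings of $I$.

### A. The algorithm

Let $G=\lceil\log_2(1/\varepsilon)\rceil$ and $\theta_d=2^{d/4}$. Each node ranks the items by decreasing count. For $0\le\ell<G$, the *level* $L_{\ell,j}$ consists of the items of positive count whose rank at node $j$ lies in $[2^\ell,2^{\ell+1})$. It has at most $2^\ell$ items, each of count at most $\alpha_{\ell,j}=a_{2^\ell,j}$. The other items form the node's *tail*, and their counts are at most $\varepsilon N_j$.

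The definition of $\Psi$ lets every level use variance $\Delta^2$. The difficulty is that one item may lie in different levels at different nodes, and that it receives hashing noise from all levels. Its variance could thus be of order $G\Delta^2$. We avoid this by giving each item a *class*, and making the variance from a level decay with the distance of that level from the class.

The shared coins supply a uniformly random map $H:[u]\to[2^G]$, whose values we call *buckets*. All other random choices are fresh and independent.

*Round 1.* Node $j$ sends $N_j$ and all the $\alpha_{\ell,j}$. For each $\ell$, the coordinator takes optimal weights for $\psi(a_{2^\ell})$, raises each to at least $1/n$, and then increases it to the next power of two if it is not one. It sends the resulting weight $w_{\ell,j}$ to node $j$. Thus $\sum_jw_{\ell,j}\le4$.

For a pair $(\ell,j)$ we write
$$\sigma^2=w_{\ell,j}\Delta^2,\qquad q=q_{\ell,j}=\alpha_{\ell,j}^2/\sigma^2,$$
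and we skip the pairs with $q=0$. Since $\psi(a_t)$ is nonincreasing in $t$,
$$\sum_{\ell,j}2^\ell\ln(1+q_{\ell,j})\le\sum_\ell2^\ell\psi(a_{2^\ell})\le2\Psi(I).\tag{3}$$

The later rounds use the following operation $\mathrm{Send}(p,\theta)$ for a pair $(\ell,j)$. The shared coins put each bucket into a set $P$ independently with probability $p$. The node encodes its counts of the items $i\in L_{\ell,j}$ with $H(i)\in P$ by Lemma 3.1, with variance $p\sigma^2/\theta$. The estimate for $i$ is the decoded value divided by $p$ if $H(i)\in P$, and 0 otherwise.

For fixed $H$, this is an unbiased estimate of $v_i=x_{i,j}\mathbf 1[i\in L_{\ell,j}]$, with variance at most
$$v_i^2(1/p-1)+\sigma^2/\theta.\tag{4}$$
It costs $O(1)$ bits, plus $O(\ln(1+q\theta/p))$ bits per encoded item.

*Round 2.* Node $j$ sends three kinds of messages.

(a) If $N_j>0$, it sends its tail by Lemma 3.1, with variance $\Delta^2N_j/N$.

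(b) For each level it sends messages numbered $d=0,\dots,G$. If $\theta_d>q$, message $d$ is $\mathrm{Send}(q/\theta_d,\theta_d)$. All $d$ with $\theta_d\le q$ share a single message, $\mathrm{Send}(1,q)$. In both cases (4) bounds the variance of message $d$ by
$$\sigma^2\big(\theta_d\mathbf 1[i\in L_{\ell,j}]+1/\theta_d\big).\tag{5}$$

(c) For each level, let $K_\ell=2^{(G-\ell)/2}$ and $p_{\ell,j}=\min\{1,K_\ell w_{\ell,j}\}$. The shared coins put each bucket into a set $P_{\ell,j}$ with probability $p_{\ell,j}$. The node sends $H(L_{\ell,j})\cap P_{\ell,j}$ by the gap code, as a subset of $P_{\ell,j}$.

For a bucket $\beta$, define
$$\rho_\ell(\beta)=\sum_jw_{\ell,j}\mathbf 1[\beta\in H(L_{\ell,j})],\qquad
\hat\rho_\ell(\beta)=\sum_j\frac{w_{\ell,j}}{p_{\ell,j}}\mathbf 1[\beta\in H(L_{\ell,j})\cap P_{\ell,j}].$$
The coordinator computes $\hat\rho_\ell(\beta)$ from (c). Given $H$, it has mean $\rho_\ell(\beta)$ and variance at most $\rho_\ell(\beta)/K_\ell$.

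The *class* of $\beta$ is the smallest $h\in\{0,\dots,G-1\}$ such that
$$\hat\rho_\ell(\beta)>2^{-(h+1-\ell)/2}\quad\text{for some }\ell\le h.$$
If there is no such $h$, the class is $G$. Let $D_h$ be the set of buckets of class $h$.

*Round 3.* For each pair $(\ell,j)$ and each $h<\ell$, put $d=\ell-h$ and $p=\min\{1,q\theta_d\}$. The parties run $\mathrm{Send}(p,\theta_d)$ with one change. Once $P$ is drawn, the coordinator hashes $D_h\cap P$ at random into a range of size $2^d|D_h\cap P|$, and sends the hash values by the gap code. The node encodes only those items whose bucket is in $P$ and hashes to a listed value. If the list is empty, it encodes none.

Every bucket of $D_h\cap P$ passes this filter, and any other bucket passes with probability at most $2^{-d}$. So (4) still applies when $H(i)\in D_h$, and it gives variance at most $2\sigma^2/\theta_d$.

*The estimate.* Let $\kappa$ be the class of $H(i)$. The coordinator obtains $Y_i$ by adding, over all nodes:

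- the tail estimate;
- for each level $\ell\le\kappa$, the estimate from message $\kappa-\ell$ of (b);
- for each level $\ell>\kappa$, the estimate from Round 3 with $h=\kappa$.

The analysis rests on two properties of the classes.

*Lemma 4.1:* (i) For $h<G$, we have $\mathbf E|D_h|=O(2^h)$. Also, in any fixed set $L$ of at most $2^G$ items, the expected number with $H(i)\in D_h$ is $O(2^h)$.

(ii) For any item $i$, with $\kappa$ the class of $H(i)$,
$$\mathbf E\Big[\sum_{\ell<\kappa}\theta_{\kappa-\ell}\,\rho_\ell(H(i))\Big]=O(1).$$

*Proof:* (i) By the definition of the classes,
$$\mathbf 1[\beta\in D_h]\le\sum_{\ell\le h}2^{(h+1-\ell)/2}\hat\rho_\ell(\beta).$$
We have $\sum_\beta\rho_\ell(\beta)\le4\cdot2^\ell$, and
$$\sum_{i\in L}\mathbf E[\rho_\ell(H(i))]\le\sum_jw_{\ell,j}\sum_{i\in L}\big(\mathbf 1[i\in L_{\ell,j}]+2^{\ell-G}\big)\le8\cdot2^\ell.$$
Both claims now follow from $\sum_{\ell\le h}2^{(h+1-\ell)/2}2^\ell=O(2^h)$.

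(ii) Fix $H$ and omit the argument $H(i)$. For $\ell<\kappa$, the test with $h=\kappa-1$ failed, so $\hat\rho_\ell\le\theta_{\kappa-\ell}^{-2}$. Each term with $\hat\rho_\ell\ge\rho_\ell/2$ is therefore at most $2/\theta_{\kappa-\ell}$, and these terms sum to $O(1)$.

For $\rho_\ell>0$, Chebyshev's inequality gives $\Pr[\hat\rho_\ell<\rho_\ell/2]\le4/(K_\ell\rho_\ell)$. On that event, term $\ell$ is at most $\theta_{G-\ell}\rho_\ell=K_\ell^{1/2}\rho_\ell$. These events contribute at most $\sum_\ell4K_\ell^{-1/2}=O(1)$ in expectation. ■

*Theorem 4.2:* There is a strongly valid three-round algorithm whose cost on every input $I$ is $O(\Psi(I)+1/\varepsilon+n\log^2N)$.

*Proof:* Condition on $H$ and the sets $P_{\ell,j}$, which determine the classes. The summands of $Y_i$ are then independent, and their means add up to $y_i$. By (5) and the bound for Round 3, the conditional variance is at most
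$$\Delta^2\Big(5+\sum_\ell\frac8{\theta_{|\kappa-\ell|}}+\sum_{\ell<\kappa}\theta_{\kappa-\ell}\,\rho_\ell(H(i))\Big).$$
Here the constant 5 covers the tails and the first term of (5) for $\ell=\kappa$. Lemma 4.1(ii) gives $\mathrm{Var}[Y_i]=O(\Delta^2)$. Dividing $\varepsilon$ by a constant makes the algorithm strongly valid.

We turn to the cost. Round 1 takes $O(nG\log N)$ bits. There are $O(nG^2)$ later messages, each with $O(1)$ overhead. Both amounts are $O(n\log^2N)$, and we omit the overheads below.

The squares of the tail counts of node $j$ sum to at most $\varepsilon N_j^2$. So (a) costs $O(\sum_jN_j/\Delta)=O(1/\varepsilon)$.

By (2), the cost of (c) is
$$O\Big(\sum_{\ell,j}p_{\ell,j}2^\ell(G-\ell)\Big)=O\Big(2^G\sum_\ell(G-\ell)2^{-(G-\ell)/2}\Big)=O(1/\varepsilon).$$

For (b), fix a pair $(\ell,j)$. The shared message exists only if $q\ge1$, and it costs $O(2^\ell\ln(1+q^2))$. The other messages cost
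$$O\Big(2^\ell\sum_{d:\,\theta_d>q}\frac q{\theta_d}\ln(1+\theta_d^2)\Big).$$
This sum is within a constant factor of its first term, in which $\max\{1,q\}\le\theta_d\le2\max\{1,q\}$. So (b) costs $O(2^\ell\ln(1+q))$ for the pair.

In Round 3, fix $\ell,j$ and $h=\ell-d$. By Lemma 4.1(i), the filter costs $O(dp2^h)$, and the expected number of encoded items is at most $p\,(O(2^h)+2^{-d}2^\ell)=O(p2^h)$. Since $p=\min\{1,q\theta_d\}$, both $p$ and $p\ln(1+q\theta_d/p)$ are $O(\ln(1+q\theta_d))$. The cost is therefore
$$O\big(d2^h\theta_d\ln(1+q)\big)=O\big(d2^{-3d/4}\cdot2^\ell\ln(1+q)\big).$$
Summing over $d$ gives $O(2^\ell\ln(1+q))$ for the pair. Now (3) completes the proof. ■

### B. The lower bound

We build a random relabeling from *blocks*. A block is a set of $b\ge2$ item names, or *labels*, together with a set of nodes. Each of these nodes $j$ designates one of its counts $a_j$, and places it on a uniformly random label $Z_j$ of the block. Different blocks use disjoint labels and different entries of each node. All positions are independent, and a node's input is a function of its own positions.

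Let $\Pi$ be the transcript together with all coins. We may take every coin to be shared, so the outputs are functions of $\Pi$. Within a block, let $\pi_j(s)=\Pr[Z_j=s\mid\Pi]$, and define the *value* of the block as
$$J=\frac{\ln b}2\sum_j\sum_s\mathbf E\big[(\pi_j(s)-1/b)^2\big].$$

*Lemma 4.3:* Given $\Pi$, the positions $Z_j$ of a block are independent. The average cost of the algorithm is at least the sum of the values of the blocks.

*Proof:* For fixed coins, the inputs producing a given transcript form a product set over the nodes. Conditioning on a product set preserves independence across nodes.

For fixed coins the transcripts are prefix-free. So the average cost is at least the mutual information, in nats, between $\Pi$ and all the positions. As the positions are independent, this is at least the sum over blocks and nodes of
$$I(Z_j;\Pi)=\sum_s\mathbf E[\varphi(\pi_j(s))],\qquad\text{where }\varphi(x)=x\ln(bx)-x+1/b.$$
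We have $\varphi(1/b)=\varphi'(1/b)=0$, and $\varphi''(x)=1/x$ is decreasing. By Taylor's formula with integral remainder, $\varphi(x)/(x-1/b)^2$ is nonincreasing. The inequality $\ln b\ge2(b-1)/(b+1)$ gives $\varphi(1)\ge\frac12(1-1/b)\ln b$. Hence $\varphi(x)\ge\frac{\ln b}2(x-1/b)^2$ on $[0,1]$. ■

For a label $s$ of a block, let $X_s=\sum_ja_j\mathbf 1[Z_j=s]$. Call the block *accurate* if $\Pr[|Y_s-X_s|\le2\Delta]\ge2/3$ for each of its labels $s$ and every fixed choice of all positions. The next lemma handles small counts, and the one after it handles large counts.

*Lemma 4.4:* Suppose an accurate block has $b=2$ and $\sum_ja_j^2\le K^2\Delta^2$, where $K\ge1$. Let $M=\sum_ja_j>0$. Then $J\ge\big(M/(180K\Delta)\big)^2-1$.

*Proof:* Let $\gamma=18K\Delta/M$. We must show $J\ge0.01/\gamma^2-1$, so we may assume $\gamma\le1/2$. Call the labels 1 and 2. Compare our distribution with the one in which the positions of this block are still independent but $\Pr[Z_j=1]=(1+\gamma)/2$.

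The two means of $X_1$ differ by $9K\Delta$, and both variances are at most $K^2\Delta^2/4$. Under either distribution, Chebyshev's inequality and accuracy put $Y_1$ within $4K\Delta$ of the mean of $X_1$ with probability at least $2/3-1/16>0.6$. The two laws of $\Pi$ thus have total variation distance at least $0.2$. By Pinsker's inequality, their relative entropy is at least $0.08$.

Put $\eta_j=2\pi_j(1)-1$. By Lemma 4.3, the new law of $\Pi$ has density $\prod_j(1+\gamma\eta_j)$ with respect to the original one. Since $\mathbf E[\eta_j]=0$ and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$0.08\le-\sum_j\mathbf E[\ln(1+\gamma\eta_j)]\le\gamma^2\sum_j\mathbf E[\eta_j^2]=\frac{4\gamma^2J}{\ln2}.$$
So $J\ge0.01/\gamma^2$. ■

*Lemma 4.5:* Suppose an accurate block has $k$ nodes, whose designated counts lie in $[a,2a]$. Let $T=\max\{1,2\Delta/a\}$. If $10\le b\le k/(10^6T^2)$, then $J\ge\frac k4\ln b$.

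*Proof:* Fix a label $s$, and let $V=\sum_j\pi_j(s)(1-\pi_j(s))$. Given $\Pi$, the variable $X_s$ is a sum of independent terms in $[0,2a]$, with variance $\varsigma^2\ge a^2V$.

The Berry–Esseen theorem [14] says that the distribution function of an independent sum differs from that of the matching normal law by at most the sum of the third absolute central moments divided by $\varsigma^3$. Here that is at most $2a/\varsigma\le2/\sqrt V$. As $Y_s$ is fixed by $\Pi$,
$$\Pr\big[|Y_s-X_s|\le2\Delta\mid\Pi\big]\le\frac{2\Delta/a+4}{\sqrt V}\le\frac{5T}{\sqrt V}.$$
This is at most $0.1$ when $V\ge2500T^2$. By accuracy, the event $\Gamma=\{V<2500T^2\}$ has probability at least $1-1/2.7>0.62$.

Let $Q=\sum_j\pi_j(s)$. It is the conditional mean of a binomial variable, so it has mean $k/b$ and variance at most $k/b$. Since $\sum_j\pi_j(s)^2=Q-V\ge0$,
$$\sum_j\mathbf E[\pi_j(s)^2]\ge\mathbf E[\mathbf 1_\Gamma(Q-V)]\ge0.62\frac kb-\sqrt{\frac kb}-2500T^2\ge0.6\frac kb.$$
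Summing over $s$ gives $J\ge\frac{\ln b}2(0.6k-k/b)\ge\frac k4\ln b$. ■

*Theorem 4.6:* Let $u\ge4/\varepsilon$, and let $I$ be an input on any number of nodes with total count at most $N$. Suppose a blackboard algorithm satisfies $\Pr[|Y_i-y_i|\le\Delta]\ge2/3$ for every $i$ on every relabeling of $I$. Then on some relabeling it costs at least $c\Psi(I)-C/\varepsilon$, for absolute constants $c,C>0$.

*Proof:* Let $M_t=\sum_ja_{t,j}$, so that $\sum_tM_t/\Delta\le1/\varepsilon$. Taking weights proportional to the counts shows that
$$\psi(a_t)\le(M_t/\Delta)^2.\tag{6}$$
For $t>1/\varepsilon$ we have $M_t\le N/t<\Delta$. These ranks therefore contribute at most $1/\varepsilon$ to $\Psi(I)$.

For each rank $t\le1/\varepsilon$ with $M_t>0$, we construct blocks from the counts of rank $t$. They use at most $2+M_t/\Delta$ labels. If they are accurate, their total value is at least $c\psi(a_t)-M_t/\Delta-1$.

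Omit the index $t$. Choose $\tau>0$ with $\sum_j\tau\min\{a_j,\tau\}=\Delta^2$, and put
$$\mu=\Delta^2/\tau^2=\sum_j\min\{a_j/\tau,1\}.$$
Call node $j$ *small* if $a_j<2^{40}\tau$. For $r\ge40$, let *group* $r$ consist of the $k_r$ nodes with $2^r\tau\le a_j<2^{r+1}\tau$. Let $\Lambda=\sum_{r\ge40}rk_r$.

Use the weights $\omega_j=\tau\min\{a_j,\tau\}/\Delta^2$ in the definition of $\psi$. A small node contributes at most $80\min\{a_j/\tau,1\}$, and a node of group $r$ contributes at most $2r$. Hence
$$\psi(a)\le80\mu+2\Lambda.$$
There are two cases.

1) $\Lambda<\mu/2$. The groups contain fewer than $\mu/2$ nodes. So the counts of the small nodes sum to at least $\tau\mu/2=\Delta\sqrt\mu/2$. Their squares sum to at most $4^{40}\tau^2\mu=4^{40}\Delta^2$. Put these nodes in one block with two labels. Lemma 4.4 with $K=2^{40}$ gives value $\Omega(\mu)-1$, while $\psi(a)\le81\mu$.

2) $\Lambda\ge\mu/2$. Discard the groups with $k_r<2^{-r/2}\mu$. They contribute at most $\mu\sum_{r\ge40}r2^{-r/2}\le\mu/4\le\Lambda/2$ to $\Lambda$.

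For each remaining group, let $a=2^r\tau$, $T=\max\{1,2\Delta/a\}$ and $b=\lfloor k_r/(10^6T^2)\rfloor$. If $b\ge10$, make the group a block with $b\le k_ra/\Delta$ labels, and let $J_r$ be its value. Otherwise make no block, and let $J_r=0$. By Lemma 4.5, in both cases
$$J_r\ge\frac{k_r}4\ln\frac{k_r}{10^7T^2}.$$
Using $\max\{1,x^2\}\le e^{2x}$ with $x=a/(2\Delta)$, we get
$$\frac{k_r}{T^2}\ge\frac{k_ra^2}{4\Delta^2}e^{-a/\Delta}=\frac{k_r4^r}{4\mu}e^{-a/\Delta}\ge\frac{2^{3r/2}}4e^{-a/\Delta}.$$
For $r\ge40$ we have $\ln(2^{3r/2}/(4\cdot10^7))\ge r/2$, so $J_r\ge rk_r/8-k_ra/(4\Delta)$. The total value is at least $\Lambda/16-M/\Delta$, while $\psi(a)\le162\Lambda$. At most $M/\Delta$ labels are used.

It remains to assemble a relabeling in which all blocks are accurate. The blocks use at most $3/\varepsilon$ labels in total. Counting zeros, each node has at least $u-1/\varepsilon\ge3/\varepsilon$ entries of rank greater than $1/\varepsilon$. After placing its designated counts, the node fills all remaining labels of all blocks with such entries, by a fixed rule. It puts its other entries outside the blocks.

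A filling entry of node $j$ is at most $\varepsilon N_j$. So $0\le y_s-X_s\le\Delta$ for every block label $s$, and every block is accurate. Summing over the ranks and applying Lemma 4.3 bounds the average cost below by $c\Psi(I)-C/\varepsilon$. ■

Theorems 4.2 and 4.6 together give the main result.

*Corollary 4.7:* If $u\ge4/\varepsilon$, the three-round algorithm costs $O(OPT(I)+1/\varepsilon+n\log^2N)$ on every input $I$.

## V. A One-Round Algorithm and Its Optimality

In this section a node must choose its variance from its own data alone. We show that the right share for node $j$ is $w_j=\max\{1/n,N_j/N\}$. Note that $\sum_jw_j\le2$.

*Theorem 5.1:* There is a strongly valid one-round algorithm whose cost on every input $I$ is $O(n+\Phi(I))$. Moreover,
$$\Phi(I)\le W\qquad\text{and}\qquad\Phi(I)\le opt(I)\Big(1+2\ln\Big(1+\frac W{opt(I)}\Big)\Big).$$

*Proof:* Node $j$ sends $e_j=\lfloor\log_2(nw_j)\rfloor$ in unary. This takes at most $\sum_j(1+nw_j)\le3n$ bits in all. It then sends its counts by Lemma 3.1, with variance $2^{e_j}\Delta^2/(6n)$ and independent coins. The coordinator adds the estimates. The sum is unbiased, with variance at most $\Delta^2/3$, and the cost is $O(n+\Phi(I))$.

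Let $z_{i,j}=x_{i,j}/(\Delta\sqrt{w_j})$. Since $w_j\ge1/n$ and $w_j\ge x_{i,j}/N$,
$$z_{i,j}^2\le\min\{x_{i,j}^2n/\Delta^2,\ x_{i,j}/(\varepsilon^2N)\}.$$
Hence $\sum\min\{1,z_{i,j}^2\}\le opt(I)$ and $\sum\min\{z_{i,j},z_{i,j}^2\}\le W$. The first claimed inequality follows from $\ln(1+z^2)\le\min\{z,z^2\}$.

The entries with $z_{i,j}\le1$ contribute at most $opt(I)$ to $\Phi(I)$. There are $k\le opt(I)$ other entries. By $\ln(1+z^2)\le2\ln(1+z)$ and concavity, they contribute at most $2k\ln(1+W/k)$. This expression increases with $k$, which proves the second inequality. ■

The gain over (1) can be polynomial. Let $\varepsilon\le n^{-3/2}$, and let one node hold all the data, as $\sqrt n/\varepsilon$ items of count $\Delta/\sqrt n$. Then $opt(I)=\sqrt n/\varepsilon$, while $n+\Phi(I)\le2/(\varepsilon\sqrt n)$.

For the converse, let the *permuted cost* of an algorithm on $I$ be its average cost after one uniformly random permutation of the items and one of the nodes. If the cost is symmetric in the items and nodes, as it is for sampling functions, this is simply the cost on $I$.

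*Theorem 5.2:* Let $I$ be any input, and let $m$ be the largest number of distinct items at a node.

(i) If $u\ge4/\varepsilon$, every valid one-round algorithm has permuted cost at least $\Omega(\Phi(I))-O(1/\varepsilon)$.

(ii) If $u\ge2m+1/\varepsilon$, every strongly valid one-round algorithm has permuted cost $\Omega(\Phi(I))$.

*Proof:* For a count vector $v$, let $\lambda(v)$ be the expected length of the message of a random node holding a random permutation of $v$. The permuted cost is the sum of $\lambda$ over the vectors of the $n$ nodes.

Fix a node of $I$ with $N_j>0$, and let $v$ be its vector. Put
$$k=\min\{n-1,\lfloor N/N_j\rfloor\}\ge1/(2w_j).$$
We derive an algorithm for $k$ nodes, each holding some permutation of $v$. The shared coins permute the items and assign these nodes to $k$ distinct random roles among the $n$. The coordinator simulates the other roles. It gives one of them $N-kN_j$ copies of an item, gives the rest nothing, and subtracts this known contribution from the estimate. The derived algorithm has the same error guarantee, and it costs exactly $k\lambda(v)$ on every such input.

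(i) By convexity in the weights, $\psi(a,\dots,a)=k\ln(1+ka^2/\Delta^2)$ for $k$ nodes. Theorem 4.6 gives
$$\lambda(v)\ge c\sum_i\ln\Big(1+\frac{kv_i^2}{\Delta^2}\Big)-\frac C{k\varepsilon}\ge\frac c2\sum_i\ln\Big(1+\frac{v_i^2}{w_j\Delta^2}\Big)-\frac{2Cw_j}\varepsilon.$$
Summing over $j$ proves the claim.

(ii) For each nonzero entry $a$ of $v$, let $z=a\sqrt k/\Delta$. Make a block of $b=2+\lfloor z\rfloor$ labels, in which all $k$ nodes designate this entry. All other counts are zero. The blocks use at most $2m+N_j\sqrt k/\Delta\le2m+1/\varepsilon$ labels.

Fix a block and one of its labels $s$, and index the $k$ nodes by $t$. Let $F$ be the number of nodes choosing $s$, so that $y_s=aF$. Put $Q=\mathbf E[F\mid\Pi]$ and $\nu=(1-1/b)/b$. Since $Y_s$ is unbiased and is a function of $\Pi$,
$$\mathrm{Cov}[Y_s,Q]=\mathrm{Cov}[Y_s,F]=ak\nu,\qquad\mathrm{Var}[Y_s]\le a^2k\nu+\Delta^2.$$
The Cauchy–Schwarz inequality and $\nu\ge1/(2b)$ give
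$$\mathrm{Var}[Q]\ge k\nu\,\frac{z^2\nu}{z^2\nu+1}\ge\frac k{2b}\cdot\frac{z^2}{z^2+2b}.$$
On the other hand, the law of total variance and the independence in Lemma 4.3 give
$$\mathrm{Var}[Q]=k\nu-\sum_t\mathbf E[\pi_t(s)(1-\pi_t(s))]=\sum_t\mathbf E\big[(\pi_t(s)-1/b)^2\big].$$
Summing over $s$, we obtain
$$J\ge\frac{k\ln b}4\cdot\frac{z^2}{z^2+2b}\ge\frac k{56}\ln(1+z^2).$$
The last step uses $b=2$ when $z<1$, and $1+z\le b\le3z^2$ when $z\ge1$.

By Lemma 4.3, $\lambda(v)\ge\frac1{56}\sum_i\ln(1+kv_i^2/\Delta^2)$. Since $k\ge1/(2w_j)$, summing over $j$ shows that the permuted cost is at least $\Phi(I)/112$. ■

*Remarks:* Interaction can help polynomially on particular inputs. Let $n$ be a large fourth power, $\varepsilon=n^{-2}$ and $N=u=n^3$. Let $n^{3/4}$ nodes each hold $n^{3/2}$ items of count $\sqrt n$, and let every other node hold $n^2$ items of count 1. Then $\Phi(I)=\Omega(n^{9/4})$, while (6) gives $\Psi(I)=O(n^2)$. So every valid one-round algorithm has permuted cost $\Omega(n^{9/4})$, whereas the three-round algorithm costs $O(n^2)$ on every permutation of $I$.

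## VI. Remarks and Open Problems

For $u\ge4/\varepsilon$, we have determined the cost of every input up to relabeling, within a constant factor and an additive $O(1/\varepsilon+n\log^2N)$ bits. We have not determined $OPT(I)$ below that additive term, and we have not tried to make the constants small. All our bounds concern one queried item at constant success probability, and our algorithms use shared randomness.

The example above shows that one round cannot match Corollary 4.7. We do not know whether two rounds can. It also remains open to find the corresponding bounds for small failure probabilities, and for the relative errors considered in [12, Section VII].
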